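# A Short Proof of the Competitive Ratio for Scheduling In-Band Network Telemetry with Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jin et al. schedule in-band network telemetry and federated learning online. Their main theorem bounds the expected cost by $\gamma_2'(1+\max\{\zeta_1,1/\zeta_0\})$ times the offline optimum, plus regret terms. Here $\zeta_0,\zeta_1$ are parameters of the algorithm, and $\gamma_2'$ is the largest max-to-min ratio of an interval's non-switching cost over the integer decision domain. We give a direct proof that treats one interval at a time and needs no regret analysis. For a bounded domain given by the variable ranges and the covering constraint, with $\gamma_2'$ finite, it yields the stronger ratio $\gamma_2'(1+\zeta_1)$ with no additive term. It uses only the algorithm's cap on the fractional switching cost and its unbiased rounding of resources to adjacent integers.**

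***Index Terms*—Online Provisioning, Competitive Ratio, Switching Cost, Randomized Rounding**

## I. Introduction

In-Band Network Telemetry (INT) lets ordinary packets record the state of the switches they cross, and federated learning lets several sites train a model on such records without pooling them. Jin et al. [1] control the two together. Their algorithm combines a lazy rule for changing resources, two layers of online learning, and randomized rounding. Their main result [1, Theorem 4] is

$$E[\mathcal P(\bar{\boldsymbol x},\bar{\boldsymbol y},\bar{\boldsymbol z})]\le\gamma_2\mathcal P^*+\mathcal O\big(\Psi_\tau+(T/\tau)^{\gamma_1}\big),\qquad \gamma_2=\gamma_2'\big(1+\max\{\zeta_1,1/\zeta_0\}\big).\tag{$\star$}$$

Here $\mathcal P^*$ is the offline optimum, $T$ is the horizon, $\tau$ is the length of an interval, and $\gamma_1<1$. The quantity $\Psi_\tau$ sums one term $\mathcal O(\tau^{\gamma_{t,0}})$, with $\gamma_{t,0}<1$, for each interval. Section IV defines $\gamma_2'$.

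The proof in [1] has three parts. First, an inner regret bound compares the telemetry decisions with a fractional optimum in each interval. Second, an outer regret bound passes to another fractional optimum. Third, that optimum is compared with the offline solution through $\gamma_2'$, and the switching cost is charged to the phases between switches, in the manner of Zhang et al. [2].

In this paper, we show that the regret bounds and the phases can all be dropped. The ratio $\gamma_2'$ already accounts for the most expensive decision in the domain, so it applies to the algorithm's own decisions. Moreover, the algorithm caps the fractional switching cost at every update, and rounding preserves that cost exactly in expectation. For a bounded domain with finite $\gamma_2'$, these two facts give

$$E[\mathcal P(\bar{\boldsymbol x},\bar{\boldsymbol y},\bar{\boldsymbol z})]\le\gamma_2'(1+\zeta_1)\mathcal P^*.$$

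This implies $(\star)$. It also removes $\Psi_\tau$, which grows linearly in $T$ for fixed $\tau$. The whole proof is in Section IV-A.

Two supplements, not used in that proof, show that $(\star)$ survives other readings of [1]. Theorem 2 does without the switching cap. The Appendix treats a narrower domain for $\gamma_2'$, assuming the learning hypotheses of [1] and unbiased rounding of the telemetry decisions. The separate theorems of [1] on constraint violation are not our subject.

## II. System Model and Problem Formulation

### A. System Settings and Models

We recall the model of [1]. The horizon is divided into intervals $[t,t+\tau)$, $t\in\Phi=\{0,\tau,2\tau,\dots\}$. Flow $f\in\mathcal F$ has rate $v_{fk}$ in slot $k$, and $e_{fi}\in\{0,1\}$ records whether it crosses switch $i$. All inputs are non-negative and do not depend on the algorithm's random choices.

**Control Decisions:** The bit $x_{fk}$ activates INT on flow $f$ in slot $k$. The integer $y_{ft}$ counts the resources given to $f$ in interval $t$. The bit $z_t$ triggers a model aggregation. The vectors $\boldsymbol x_t$ and $\boldsymbol y_t$ collect the decisions of interval $t$, and $\boldsymbol y_{-\tau}=\boldsymbol 0$.

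**System Cost:** With $a_{fk}=c_0rv_{fk}$, the non-switching and switching costs are

$$C^t_{\neg S}(\boldsymbol x_t,\boldsymbol y_t,z_t)=\sum_f\sum_{k\in[t,t+\tau)}a_{fk}x_{fk}+c_2\sum_fy_{ft}+w_tz_t,$$

$$C_S(\boldsymbol y_t,\boldsymbol y_{t-\tau})=c_1\sum_f[y_{ft}-y_{f,t-\tau}]^+.$$

### B. Problem Formulation

**Control Problem $\mathbb P$:** Minimize $\mathcal P=\sum_{t\in\Phi}(C^t_{\neg S}+C_S)$ subject to

$$r\sum_{k\in[t,t+\tau)}v_{fk}x_{fk}\le p\,y_{ft},\tag{1}$$

$$\sum_fe_{fi}x_{fk}\ge1,\tag{2}$$

$$|x_{f,k-1}d_{f,k-1}-\theta|\le Mx_{fk}+\xi,\qquad x_{fk}\le z_{t+\tau},\tag{3}$$

$$\sum_{t\in\Phi}z_t\ge Z,\tag{4}$$

$$x_{fk}\in\{0,1\},\qquad y_{ft}\in\mathbb Z_{\ge0},\qquad z_t\in\{0,1\}.\tag{5}$$

These express processing capacity, coverage of switches, triggering, convergence and integrality. In (3), the slots $k-1$ and $k$ lie in the same interval $t$, and $M$ is large enough that the first inequality holds whenever $x_{fk}=1$. In (4), $Z$ is the required number of aggregations.

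## III. Algorithm Design

**Preliminaries:** We analyze Algorithm 1 of [1] unchanged. Bars denote its integer decisions and tildes its fractional ones. Only the following two features matter.

**(F1) Capped update:** In interval $t$, the algorithm either keeps $\bar{\boldsymbol y}_t=\bar{\boldsymbol y}_{t-\tau}$ or computes a fractional decision with

$$C_S(\tilde{\boldsymbol y}_t,\bar{\boldsymbol y}_{t-\tau})\le\zeta_1C^t_{\neg S}(\tilde{\boldsymbol x}_t,\tilde{\boldsymbol y}_t,\tilde z_t).\tag{6}$$

It then rounds the fractional part of each $\tilde y_{ft}$ at random, so that $\bar y_{ft}\in\{\lfloor\tilde y_{ft}\rfloor,\lceil\tilde y_{ft}\rceil\}$ has conditional mean $\tilde y_{ft}$. These are Lines 4 and 5 of that algorithm, with its Constraint (6).

**(F2) Lazy test:** If the allocation last changed in interval $t'<t$, it may change in interval $t$ only when

$$C_S(\bar{\boldsymbol y}_{t'},\bar{\boldsymbol y}_{t'-\tau})\le\frac1{\zeta_0}\sum_{s\in\Phi\cap[t',t)}C^s_{\neg S}(\bar{\boldsymbol x}_s,\bar{\boldsymbol y}_s,\bar z_s).$$

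This is Line 3 of that algorithm.

## IV. Performance Analysis

**Preliminaries:** As in [1], we assume that the domain is bounded and that an optimum exists.

**Assumption 1:** There are integers $Y_f$ such that all decisions, fractional or integral, online or offline, lie in the box $\mathcal B$ given by $0\le x_{fk}\le1$, $0\le y_{ft}\le Y_f$ and $0\le z_t\le1$.

**Assumption 2:** Problem $\mathbb P$ has an optimal solution $(\boldsymbol x^*,\boldsymbol y^*,\boldsymbol z^*)$, of cost $\mathcal P^*$.

A domain in [1] is determined by the variable ranges and the short-term constraints. Accordingly, let $\mathcal D_t$ be the set of integer triples $(\boldsymbol x_t,\boldsymbol y_t,z_t)\in\mathcal B$ that satisfy (2). The constant in $(\star)$ is [1, Section IV-D]

$$\gamma_2'=\max_{t\in\Phi}\frac{\max_{\mathcal D_t}C^t_{\neg S}}{\min_{\mathcal D_t}C^t_{\neg S}}.$$

We take the denominators to be positive, since otherwise $(\star)$ has no content.

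We use only that $\mathcal D_t$ contains two points: the offline decision $(\boldsymbol x_t^*,\boldsymbol y_t^*,z_t^*)$ and the top corner $(\boldsymbol 1,\boldsymbol Y,1)$. The corner satisfies (2) because $\boldsymbol x_t^*$ does. Our theorems therefore also hold if (3) is added to the definition of $\mathcal D_t$. They hold if (1) is added too, provided that $Y_f$ resources can process all the telemetry of flow $f$. The Appendix covers the remaining case.

**Analysis Overview:** Theorem 1 is the main result and implies $(\star)$ by itself. Theorem 2 is a supplement.

**Theorem 1.** *Under Assumptions 1 and 2, every algorithm with feature (F1) satisfies*

$$E[\mathcal P(\bar{\boldsymbol x},\bar{\boldsymbol y},\bar{\boldsymbol z})]\le\gamma_2'(1+\zeta_1)\mathcal P^*\le\gamma_2\mathcal P^*.$$

*In particular, the algorithm of [1] satisfies $(\star)$ with no additive term.*

*Proof.* See Section IV-A. Via a bound for each interval. □

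**Theorem 2.** *Under Assumptions 1 and 2, every run of an algorithm with feature (F2) satisfies*

$$\mathcal P(\bar{\boldsymbol x},\bar{\boldsymbol y},\bar{\boldsymbol z})\le\gamma_2'(1+1/\zeta_0)\mathcal P^*+c_1\sum_fY_f.$$

*Proof.* See Section IV-B. Via the charging argument of [2]. □

The text of [1] requires (6) at each update, although its displayed primal step does not list that constraint. Theorem 2 shows that $(\star)$ holds even if (6) is not enforced, with an additive term independent of $T$.

### A. Proof of Theorem 1

*Proof.* Let $U_t=C^t_{\neg S}(\boldsymbol 1,\boldsymbol Y,1)$. The coefficients of $C^t_{\neg S}$ are non-negative, so $C^t_{\neg S}\le U_t$ on all of $\mathcal B$. The corner and the offline decision both lie in $\mathcal D_t$, and switching costs are non-negative. Hence

$$\sum_{t\in\Phi}U_t\le\gamma_2'\sum_{t\in\Phi}C^t_{\neg S}(\boldsymbol x_t^*,\boldsymbol y_t^*,z_t^*)\le\gamma_2'\mathcal P^*.\tag{7}$$

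Fix $t$, and condition on the history $H$ up to the moment just before $\bar{\boldsymbol y}_t$ is chosen. If the allocation is kept, the switching cost is zero. Otherwise, since $\bar y_{f,t-\tau}$ is an integer, the function $s\mapsto[s-\bar y_{f,t-\tau}]^+$ is affine on $[\lfloor\tilde y_{ft}\rfloor,\lceil\tilde y_{ft}\rceil]$. Unbiased rounding therefore preserves its mean, and (6) gives

$$E[C_S(\bar{\boldsymbol y}_t,\bar{\boldsymbol y}_{t-\tau})\mid H]=C_S(\tilde{\boldsymbol y}_t,\bar{\boldsymbol y}_{t-\tau})\le\zeta_1U_t.$$

The non-switching cost is at most $U_t$, so interval $t$ costs at most $(1+\zeta_1)U_t$ in expectation. Sum over $t$ and apply (7). □

### B. Proof of Theorem 2

*Proof.* Let $t_1<\dots<t_m$ be the intervals in which the allocation changes. For $j<m$, the test (F2) was passed at $t_{j+1}$. So the switch at $t_j$ costs at most $1/\zeta_0$ times the non-switching cost incurred in $[t_j,t_{j+1})$. These ranges are disjoint, and the last switch costs at most $c_1\sum_fY_f$. Thus

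$$\mathcal P(\bar{\boldsymbol x},\bar{\boldsymbol y},\bar{\boldsymbol z})\le(1+1/\zeta_0)\sum_{t\in\Phi}C^t_{\neg S}(\bar{\boldsymbol x}_t,\bar{\boldsymbol y}_t,\bar z_t)+c_1\sum_fY_f.\tag{8}$$

Bound each summand by $U_t$ and apply (7). □

## V. Related Work

We group the earlier work by the ingredient it supplies.

### A. Lazy Switching

The model, the algorithm and $(\star)$ are due to Jin et al. [1], and we know of no other proof of $(\star)$. The closest earlier argument is the analysis of Online Lazy Migration by Zhang et al. [2]. It already contains the lazy test, the cap on the switching cost, and the comparison with the optimum through a max-to-min ratio. The idea behind (7) and the charging in Section IV-B are theirs.

That analysis concerns a deterministic algorithm and divides time into phases. Theorem 1 needs no phases, because it uses the cap at every update and carries it through the rounding.

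### B. Rounding with Switching Costs

Albers and Quedenfeld [3, Lemma 20] round a whole fractional server schedule while preserving its expected switching cost, using choices that are correlated over time.

The identity in Section IV-A is an elementary one-step relative of theirs. No correlation is needed here, because (6) is measured from an allocation that is already integral.

### C. Online Learning with Long-Term Constraints

Both learning layers of [1] follow the saddle-point method of Chen, Ling and Giannakis [4]. Its dynamic regret is shown to be sublinear when the minimizers and constraints vary slowly enough [4, Corollary 1].

Theorems 1 and 2 need no such condition and no choice of step sizes. The Appendix reproves the multiplier bound of [4, Theorem 1] and uses no regret bound.

## VI. Conclusion

On a bounded domain with finite $\gamma_2'$, the competitive ratio of [1] follows from one estimate per interval, with the factor $1+\zeta_1$ and no regret terms. The proof also shows a limit of the guarantee: it holds however the capped fractional decisions are chosen. Measuring the benefit of online learning would require a finer parameter than $\gamma_2'$.

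## Appendix: A Capacity-Constrained Domain

Suppose that $\mathcal D_t$ is narrowed by (1), so that it may exclude the top corner and the algorithm's own decisions. We show that $(\star)$ still holds. Only here does the inner learner matter.

Number the slots of an interval $1,\dots,\tau$. Let $\mathcal X$, of diameter $R$, be the set of $\boldsymbol x\in[0,1]^{\mathcal F}$ satisfying (2). Let $\boldsymbol g_k$ be the vector of long-term constraint functions in slot $k$. It includes the components $rv_{fk}x_f-p\bar y_{ft}/\tau$. In the form given in [4], the learner starts from $\boldsymbol\lambda_1=\boldsymbol 0$ and sets

$$\boldsymbol\lambda_{k+1}=[\boldsymbol\lambda_k+\mu\boldsymbol g_k(\tilde{\boldsymbol x}_k)]^+,$$

$$\tilde{\boldsymbol x}_{k+1}\in\arg\min_{\boldsymbol x\in\mathcal X}\Big\{\boldsymbol a_k^\top\boldsymbol x+\boldsymbol\lambda_{k+1}^\top\boldsymbol g_k(\boldsymbol x)+\frac{\|\boldsymbol x-\tilde{\boldsymbol x}_k\|^2}{2\alpha}\Big\},$$

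with step sizes $\alpha=\mu=\tau^{-1/3}$.

**Assumption 3:** There are constants $A$, $G$ and $\epsilon>V$ such that, for all $k$ and all $\boldsymbol x\in\mathcal X$,

$$\|\boldsymbol a_k\|\le A,\qquad\|\boldsymbol g_k(\boldsymbol x)\|\le G,\qquad\|[\boldsymbol g_{k+1}(\boldsymbol x)-\boldsymbol g_k(\boldsymbol x)]^+\|\le V,$$

and some $\hat{\boldsymbol x}_k\in\mathcal X$ has $\boldsymbol g_k(\hat{\boldsymbol x}_k)\preceq-\epsilon\boldsymbol 1$. The rounding of $\tilde{\boldsymbol x}_k$ is unbiased.

These are the hypotheses of [1, Section IV-A], together with the property that [1, Section III-C] specifies for its rounding.

**Proposition 1.** *Define $\gamma_2'$ from any sets $\mathcal D_t\subseteq\mathcal B$ that contain the interval-$t$ decisions of every feasible solution of $\mathbb P$ within $\mathcal B$. Under Assumptions 1–3, an algorithm with feature (F2) and the learner above satisfies*

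$$E[\mathcal P(\bar{\boldsymbol x},\bar{\boldsymbol y},\bar{\boldsymbol z})]\le\gamma_2'(1+1/\zeta_0)\mathcal P^*+c_1\sum_fY_f+\mathcal O(|\Phi|\tau^{2/3}).$$

*This gives $(\star)$ with $\gamma_{t,0}=2/3$.*

*Proof.* Fix an interval $t$. Write $\ell_f(\boldsymbol x)=r\sum_kv_{fk}x_{fk}$ for the load of flow $f$, so that the telemetry cost is $c_0\sum_f\ell_f$. Put $m_f=\min\{\ell_f(\boldsymbol 1),pY_f\}$.

*Online load.* Let $K=AR+R^2/(2\alpha)$. Comparing the minimizer $\tilde{\boldsymbol x}_{k+1}$ with $\hat{\boldsymbol x}_k$ gives

$$\boldsymbol\lambda_{k+1}^\top\boldsymbol g_k(\tilde{\boldsymbol x}_{k+1})\le K-\epsilon\|\boldsymbol\lambda_{k+1}\|.$$

Replacing $\boldsymbol g_k$ by $\boldsymbol g_{k+1}$ adds at most $V\|\boldsymbol\lambda_{k+1}\|$ to the left side. Hence

$$\|\boldsymbol\lambda_{k+2}\|^2\le\|\boldsymbol\lambda_{k+1}\|^2+2\mu\big(K-(\epsilon-V)\|\boldsymbol\lambda_{k+1}\|\big)+\mu^2G^2.$$

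So the norm does not increase while it is at least $B=(K+\mu G^2/2)/(\epsilon-V)$. Each step adds at most $\mu G$, so the norm never exceeds $B+\mu G$.

Since $\mu\sum_k\boldsymbol g_k(\tilde{\boldsymbol x}_k)\preceq\boldsymbol\lambda_{\tau+1}$, the fractional load of $f$ is at most $pY_f+\delta$, where $\delta=B/\mu+G=\mathcal O(\tau^{2/3})$. It is also at most $\ell_f(\boldsymbol 1)$. By unbiasedness, $E[\ell_f(\bar{\boldsymbol x}_t)]\le m_f+\delta$.

*A feasible decision of nearly equal cost.* Start from the offline optimum, set $\boldsymbol y_t=\boldsymbol Y$, and set every aggregation bit to 1. For each flow, set $x_{fk}=1$ from the last slot of the interval backwards, stopping just before (1) would fail.

Constraints (2) and (4) are preserved. So is (3), because the first inequality of (3) is affected only where $x_{fk}=1$ appears on its right side. The resulting decision therefore lies in $\mathcal D_t$. Each flow is either fully active or within one slot of capacity, so its telemetry cost is at least $c_0m_f-A$.

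Comparing the two decisions gives

$$E[C^t_{\neg S}(\bar{\boldsymbol x}_t,\bar{\boldsymbol y}_t,\bar z_t)]\le\max_{\mathcal D_t}C^t_{\neg S}+|\mathcal F|(c_0\delta+A)\le\gamma_2'C^t_{\neg S}(\boldsymbol x_t^*,\boldsymbol y_t^*,z_t^*)+\mathcal O(\tau^{2/3}).$$

Sum over $t$ and apply (8), whose proof does not involve $\mathcal D_t$. □
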